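# WIDE CORRELATORS IN DETERMINANTAL ENSEMBLES AND QUANTIZATION OF THE DYSON INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many wide correlators of the Gaussian $\beta$-ensemble can be reproduced by determinantal ensembles with Hermitian projection kernels. Correlators are compared coefficientwise in their expansions at infinity: the one-point function to next-to-leading order in $1/N$, and the connected functions to leading order. For every $\beta>0$, a superposition of finitely many unitary ensembles with $N$-dependent weights reproduces the one-, two- and three-level correlators. For $\beta>2$, which includes the symplectic case, a sharp lower bound shows that the four-level correlator cannot be reproduced as well. All levels can be reproduced if and only if $2/\beta$ is an integer. This integrality is already forced when the covariances of polynomial linear statistics tend to $2/\beta$ times the unitary ones and all higher cumulants tend to zero.

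## 1. Introduction

Wide correlators of random matrices are insensitive to the potential, as was found by Ambjørn, Jurkiewicz and Makeenko [2] and by Brézin and Zee [3]. At leading order the symmetry class enters through a power of $2/\beta$ [4, 5]. Itoi, Mukaida and Sakamoto [1] used replicas to calculate the one-, two- and three-level correlators of the Gaussian orthogonal (GOE), unitary (GUE) and symplectic (GSE) ensembles, for use in other systems of the same symmetry.

In this paper we ask how far these formulas extend to systems built in the way the unitary class is, namely from free fermions. All three correlators extend, for all three ensembles. For the GSE, three levels is the exact limit.

Put $\alpha=2/\beta$. We normalize the Gaussian ensemble so that its levels have density proportional to
$$\prod_{i<j}|x_i-x_j|^\beta\exp\Big(-\frac{\beta N}{4}\sum_i x_i^2\Big).$$
Let $\kappa_k(f_1,\dots,f_k)$ be the joint cumulant of the sums $\sum_i f_j(x_i)$, and write $\kappa_k(f)$ when all arguments equal $f$. For $f_j=(z_j-x)^{-1}$ this is $N^k$ times the connected wide correlator. We work with its coefficients at infinity, that is, with polynomial $f_j$. It is known [6, 7] that
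$$\kappa_1(f)=N\int f\,d\rho+(\alpha-1)w_1(f)+o(1),\qquad \kappa_k=N^{2-k}\big(\alpha^{k-1}w_k+o(1)\big)\quad(k\ge2).\tag{1}$$
Here $\rho$ is the semicircle law on $[-2,2]$, the forms $w_k$ do not depend on $\beta$, and $w_1(1)=0$. With $f[x,y]=(f(x)-f(y))/(x-y)$,
$$w_2(f,g)=\frac12\iint_{[-2,2]^2} f[x,y]\,g[x,y]\,\sigma(x,y)\,dx\,dy,\qquad \sigma(x,y)=\frac{4-xy}{2\pi^2\sqrt{(4-x^2)(4-y^2)}}.\tag{2}$$
The quantities calculated in [1] are those with $k\le3$ and $\beta=1,2,4$. (The symplectic three-level formula is printed there with other numerical factors. The factor $\alpha^2$ in (1) can be checked on $\sum x_i^2$, which has a gamma distribution.) We say that a sequence of $N$-level ensembles *reproduces level $k$* if the corresponding formula in (1) holds for all polynomials.

A *determinantal ensemble* is given by a self-adjoint operator $X$ and an orthogonal projection $P$ of rank $N$, through
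$$\mathbb E\prod_{i=1}^N\varphi(x_i)=\det\big(P\varphi(X)P|_{\operatorname{ran}P}\big).\tag{3}$$
We assume that all moments are finite. Both operators may depend arbitrarily on $N$. Thus the $x_i$ are the positions of fermions in a Slater state, with any number of internal degrees of freedom. A *unitary ensemble* has law proportional to $\prod_{i<j}(x_i-x_j)^2\prod_i d\mu_N(x_i)$. In that case $X$ is the Jacobi matrix of $\mu_N$ and $P$ projects onto the first $N$ sites. Independent superpositions correspond to direct sums, so they are again determinantal.

**Theorem 1.**

(a) *For every $\beta>0$, a superposition of a fixed number of independent unitary ensembles reproduces levels 1, 2 and 3. Four suffice for the GSE.*

(b) *If $\alpha$ is an integer, a superposition of $\alpha$ unitary ensembles reproduces every level.*

(c) *If $\alpha\le1$, a single unitary ensemble reproduces levels 1 and 2.*

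**Theorem 2.** *If a sequence of determinantal ensembles reproduces level 2, then*
$$\liminf_{N\to\infty}\kappa_4(x)\ge6\alpha(1-\alpha).$$
*If the ensembles are unitary, then $\alpha\le1$, $\kappa_4(x)\to6\alpha(1-\alpha)$ and $|\kappa_3(x)|\to2\alpha\sqrt{1-\alpha}$.*

For the GSE the bound is $3/2$, whereas (1) requires $O(N^{-2})$. By Theorem 1(c), the bound is attained for every $\beta\ge2$. Our main result treats all $\beta$.

**Theorem 3.** *Suppose that a sequence of determinantal ensembles satisfies $\kappa_2\to\alpha w_2$ with $\alpha>0$, and $\kappa_k\to0$ for every $k\ge3$, on all polynomials. Then $\alpha$ is an integer.*

No translation invariance, recurrence relation or smoothness of the kernel is assumed.

The closest earlier work is that of Breuer and Duits [9]. They show that fluctuations are governed by the recurrence coefficients near the $N$-th site, and that they are Gaussian when the limit there is a Laurent matrix. Soshnikov's general central limit theorem [8] concerns diverging variances. Johansson and Lambert [10] found non-Gaussian limits in a deformed GUE. Cunden, Majumdar and O'Connell [11] obtained integer multiples of the unitary number variance from excited Slater states. These works compute the limits of particular classes of processes. Theorem 3 is a restriction on all Hermitian projection kernels, and we know of no earlier result of this kind for Gaussian limits. Our examples use the conformal defect of Eisler and Peschel [12].

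Section 2 collects exact formulas. We prove Theorem 1 in section 3, Theorem 2 in section 4, and Theorem 3 in sections 5 and 6.

## 2. Determinantal ensembles

### 2.1 Connected correlators

Left and right multiplication by $X$ are commuting self-adjoint operators on the space of Hilbert–Schmidt operators. For a function $\theta(x,y)$, write $\theta\cdot C$ for the corresponding function of this pair applied to $C$. Put $C_N=[X,P]$, and let $\sigma_N$ be its spectral measure. This measure is symmetric, and
$$\|\theta\cdot C_N\|_2^2=\iint|\theta|^2d\sigma_N,\qquad [f(X),P]=f[x,y]\cdot C_N.$$

For real $f$, write $f(X)=\begin{pmatrix}A&B^*\\B&D\end{pmatrix}$ with respect to $P$ and $1-P$. Expanding $\operatorname{Tr}\log(Pe^{tf(X)}P)$ gives
$$\kappa_2(f)=\operatorname{Tr}B^*B,\quad \kappa_3(f)=\operatorname{Tr}B^*(DB-BA),\quad \kappa_4(f)=\|DB-BA\|_2^2-2\operatorname{Tr}(B^*B)^2.\tag{4}$$
The double commutator $[f(X),[f(X),P]]$ has diagonal blocks $2B^*B$ and $-2BB^*$, and lower off-diagonal block $DB-BA$. Hence
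$$\kappa_2(f)=\frac12\iint f[x,y]^2d\sigma_N,\tag{5}$$
$$\kappa_4(f)=\frac12\iint\big(f(x)-f(y)\big)^2f[x,y]^2\,d\sigma_N-3\operatorname{Tr}[f(X),P]^4.\tag{6}$$

### 2.2 Generating function

Let $X$ be bounded and let $F$ be real and $C^1$. Define
$$Z(F)=\mathbb E\,e^{\sum F(x_i)},\qquad \theta_F=\frac{2\sinh\frac12(F(x)-F(y))}{x-y},\qquad T_N=\theta_F\cdot C_N.$$
Then
$$\log\big(Z(F)Z(-F)\big)=\tfrac12\operatorname{Tr}\log(1+T_N^*T_N).\tag{7}$$

To see this, let $W=e^{F(X)/2}Pe^{-F(X)/2}$, so that $T_N=W-W^*$. By (3), $Z(F)Z(-F)$ is the product of the nonzero eigenvalues of $W^*W$. Since $W$ is idempotent, it has the form $\begin{pmatrix}1&Y\\0&0\end{pmatrix}$ with respect to its range and the orthogonal complement. Both sides of (7) equal $\log\det(1+YY^*)$.

## 3. Unitary ensembles with a defect

### 3.1 Definition

Consider a unitary ensemble with $M$ levels. Fold its Jacobi matrix at the bond between sites $M$ and $M+1$. Near this bond it acts on $\ell^2(\{0,1,\dots\})\otimes\mathbb C^2$, and $2P-1$ is the Pauli matrix $\tau_z$.

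Let $J_0$ and $J_1$ be the Jacobi matrices with zero diagonal whose entries on the bond $(j,j+1)$ are $1$ and $j+1$, respectively. For $s>0$ and $s^2+c^2=1$, put
$$X(s,c,\epsilon)=J_0\otimes1+e_0e_0^*\otimes\tau-\frac\epsilon2J_1\otimes\tau_z,\qquad \tau=c\tau_z+s\tau_x.\tag{8}$$
At $\epsilon=0$ this is the conformal defect of [12]. The GUE has off-diagonal entries $a_n=\sqrt{n/M}$. At bounded distance from the bond it agrees with $X(1,0,1/M)$ up to $O(M^{-2})$.

We use the entries (8), with $\epsilon=O(1/M)$, within distance $M^{1/4}$ of the bond. Above this window we take off-diagonal entries $a_n=1$ and diagonal entries $b_n=0$. Below it we take
$$a_n=\sqrt{n/M}+M^{-1}\xi(\sqrt{n/M}),\qquad b_n=M^{-1}\zeta(\sqrt{n/M}),\qquad \xi,\zeta\in C_c^\infty(0,1).$$
For large $M$ all $a_n$ are positive. By Favard's theorem the matrix then defines a unitary ensemble, which we call a *block*.

For $k\ge2$, every term in the expansion of $\kappa_k$ as in (4) contains a factor $B$. Thus, for fixed polynomials, $\kappa_k$ depends only on entries at bounded distance from the bond (cf. [9]). In particular it does not depend on $\xi$ and $\zeta$ for large $M$.

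### 3.2 One-point function

We have $\kappa_1(f)=\operatorname{Tr}Pf(X)$, which is $M\int f\,d\rho+o(1)$ for the GUE. The defect adds a term that converges as $M\to\infty$ and vanishes for constant $f$. The other changes in the window add $O(M^{-1/2})$.

Put $m_f(a)=\pi^{-1}\int_0^\pi f(2a\cos\vartheta)\,d\vartheta$. Expanding the diagonal entries of $f(X)$ to first order shows that $\xi$ and $\zeta$ add
$$\int_0^1\big(\xi(a)m_f'(a)+\zeta(a)m_{f'}(a)\big)\,2a\,da+o(1).$$
Now $m_{x^{2j}}(a)=\binom{2j}{j}a^{2j}$ and $m_{x^{2j+1}}=0$. By prescribing finitely many moments of $\xi$ and $\zeta$, we can therefore give this integral any values on $x,x^2,\dots,x^d$.

Consider any superposition of a fixed number of blocks whose sizes add up to $N$ and differ by at most one. Choose $\xi,\zeta$ in one block so that the first formula of (1) holds up to degree $d$, and let $d$ grow sufficiently slowly with $N$. The superposition then reproduces level 1. It remains to arrange the connected correlators.

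### 3.3 Two-point function

Since $\tau^2=1$, at $\epsilon=0$ we have
$$f(X)=f_+\otimes1+f_-\otimes\tau,\qquad f_\pm=\tfrac12\big(f(J_0+e_0e_0^*)\pm f(J_0-e_0e_0^*)\big).$$
The matrices $f_\pm$ do not depend on $s,c$, and $f_-$ has finitely many nonzero entries. Thus $B=sf_-$. Comparison with the GUE, where $s=1$, gives
$$\kappa_2=s^2w_2+O(\epsilon).\tag{9}$$
One block with $s^2=\alpha$ proves Theorem 1(c).

### 3.4 Three-point function

Put $\tau'=s\tau_z-c\tau_x$. Then $\tau'^2=1$, $\tau\tau'=-\tau'\tau=\tau_x\tau_z$, and $\tau_z=c\tau+s\tau'$. The term of order $\epsilon$ in $f(X)$ is therefore
$$c\,(g_0\otimes1+g_1\otimes\tau)+s\,(g_2\otimes\tau'+g_3\otimes\tau_x\tau_z).$$
The real banded matrices $g_i$ do not depend on $s,c$. The matrix $g_3$ is antisymmetric and the others are symmetric. Substitution in (4) gives
$$\kappa_3(f)=-2s^2c\operatorname{Tr}f_-^3+2\epsilon s^2\operatorname{Tr}\Big(f_+[g_3,f_-]-f_-^2\big(3c^2g_1+(s^2-2c^2)g_2\big)\Big)+O(\epsilon^2).$$
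The last trace is an affine function of $s^2$, and its value at $s=1$ is fixed by the GUE. Hence
$$\kappa_3(f)=-2s^2c\operatorname{Tr}f_-^3+\epsilon\big(s^4w_3(f)+s^2c^2v(f)\big)+O(\epsilon^2),\tag{10}$$
where the cubic form $v$ does not depend on $s,c$.

Take $\lfloor\alpha/2\rfloor+2$ pairs of blocks, each pair having parameters $(s,c)$ and $(s,-c)$. Choose the $s_b\in(0,1)$, not all equal, so that the sum over all blocks is $\sum_b s_b^2=\alpha$. By (9), level 2 is reproduced.

The first term of (10) cancels within each pair. The vectors $(s_b^4,s_b^2c_b^2)$ span $\mathbb R^2$, so we can choose $\epsilon_b=O(1/N)$ with
$$\sum_b\epsilon_bs_b^4=\frac{\alpha^2}{N},\qquad \sum_b\epsilon_bs_b^2c_b^2=0.$$
Then $\kappa_3=\alpha^2w_3/N+O(N^{-2})$, which proves Theorem 1(a).

For (b), take $\alpha$ blocks with the exact GUE entries in their windows. Their cumulants add up to $\alpha(N/\alpha)^{2-k}(w_k+o(1))$, as required. ∎

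## 4. Four-point function

We prove Theorem 2. The products $(x^a-y^a)(x^b-y^b)/(x-y)^2$ with $1\le a\le b$ are linearly independent. Counting them in each degree shows that they span the symmetric polynomials. By (2) and (5), reproducing level 2 therefore implies
$$\sigma_N\to\alpha\sigma\quad\text{in all moments, and hence weakly}.\tag{11}$$

Take $f=x$ in (6). Since $\iint(x-y)^2\sigma=12$,
$$\kappa_4(x)=6\alpha-6\operatorname{Tr}(B^*B)^2+o(1).$$
Now $\operatorname{Tr}(B^*B)^2\le(\operatorname{Tr}B^*B)^2\to\alpha^2$, which gives the lower bound.

For a unitary ensemble $B$ has rank one, so equality holds. Let $a$ be the entry on the bond $(N,N+1)$, and let $b_-,b_+$ be the diagonal entries at its ends. Then
$$a^2\to\alpha,\qquad \kappa_2(x,x^2)=a^2(b_++b_-)\to0.$$
Moreover $\|DB+BA\|_2^2=\kappa_2(x^2)\to2\alpha$, while (4) gives $\|DB-BA\|_2^2\to6\alpha-4\alpha^2$. The difference of these two squared norms is $4a^2b_+b_-$. Hence $b_+b_-\to\alpha-1$ and $(b_+-b_-)^2\to4(1-\alpha)$. Since $\kappa_3(x)=a^2(b_+-b_-)$, the remaining claims follow. ∎

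## 5. Higher-point functions

We turn to Theorem 3. We construct a limiting kernel and show that, along a sequence of small scales, it looks like $S/(2\pi i(x-y))$ for a finite Hermitian matrix $S$. The number $\alpha$ will count the positive eigenvalues of $S$.

### 5.1 Exponential moments

Let $\chi$ be smooth and compactly supported, with $\chi(x)=x$ on $[-3,3]$. By (5) and (11), $\kappa_2(f-f\circ\chi)\to0$ for every polynomial $f$. After replacing $X$ by $\chi(X)$, we may assume that the operators $X$ are uniformly bounded, that (11) holds, and that centered polynomial statistics converge in law to Gaussians of variance $\alpha w_2(f,f)$.

By (5), this convergence extends to real $C^1$ functions. By Jensen's inequality and (7), the centered statistic of such a function $F$ has exponential moment at most $\exp(\|T_N\|_2^2/2)$, which is bounded in $N$. The same holds for every multiple of $F$. Consequently, for $C^1$ functions,
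$$\log\big(Z(F)Z(-F)\big)\to\alpha w_2(F,F),\qquad \kappa_k\to0\quad(k\ge3).\tag{12}$$

### 5.2 Limiting kernel

Take the Hilbert space ultraproduct along a free ultrafilter in $N$. Let $X$ and $C$ now denote the limits of $X$ and $C_N$.

If a sequence of operators is bounded in Hilbert–Schmidt norm, its $j$-th singular values are uniformly $O(j^{-1/2})$. Truncating the singular value decompositions therefore approximates it uniformly in the Schatten 3-norm by operators of bounded rank. This has two consequences. The singular values of the limit are the limits of the singular values. Also, traces of products of three or more such sequences pass to the limit.

For continuous $\theta$, polynomial approximation shows that the limit of $\theta\cdot C_N$ is $\theta\cdot C$. Hilbert–Schmidt norm can only be lost in the limit, so the spectral measure of $C$ is $\alpha\sigma-\sigma'$ with $0\le\sigma'\le\alpha\sigma$.

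Put $T=\theta_F\cdot C$. The quantity $\operatorname{Tr}\big(T_N^*T_N-\log(1+T_N^*T_N)\big)$ is of fourth order in small singular values, so it passes to the limit. From (7) and (12) we get
$$\alpha w_2(F,F)=\tfrac12\operatorname{Tr}\log(1+T^*T)+\tfrac12\iint\theta_F^2\,d\sigma'.\tag{13}$$
For $F=tx$ the left side is $\alpha t^2$. The measure $\sigma'$ has no mass on the diagonal, so the last integral grows exponentially in $t$ unless $\sigma'=0$. Thus $\sigma'=0$.

Restrict to the separable subspace generated by $X$ from the range of $C$. On it $X$ is absolutely continuous, so we may write it as $\int^\oplus_{(-2,2)}V_x\,dx$. The operator $C$ has a kernel $C(x,y):V_y\to V_x$ with
$$\|C(x,y)\|_2^2=\alpha\sigma(x,y),\qquad C(y,x)=-C(x,y)^*.\tag{14}$$
For almost every $x$,
$$e\mapsto C(\cdot,x)e\quad\text{is injective on }V_x.\tag{15}$$
Indeed, the kernels of these maps form an $X$-invariant subspace orthogonal to the range of $C$.

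Put $K(x,y)=C(x,y)/(x-y)$. For a nonempty finite set $U$, define
$$R_U(x)=\sum K(x,u_1)K(u_1,u_2)\cdots K(u_l,x),$$
where the sum runs over the orderings of $U$. This operator is Hermitian. We claim that, for almost every $(x,U)$,
$$\operatorname{Tr}R_U(x)=0\qquad\text{if }|U|\ge2.\tag{16}$$

For smooth $f_1,\dots,f_k$ with disjoint supports, (3) shows that $(-1)^{k-1}\kappa_k$ is the sum of $\operatorname{Tr}(f_1Pf_2P\cdots f_kP)$ over the cyclic orders. Choose smooth $\chi_i$ with disjoint supports and $\chi_if_i=f_i$. Each trace is then the trace of a product of $k$ operators
$$f_iP\chi_j=\frac{f_i(x)\chi_j(y)}{x-y}\cdot C_N,\qquad i\ne j.$$
For $k\ge3$ it passes to the limit, and (12) gives (16).

### 5.3 Number of channels

**Lemma 1.** *For almost every $x$, $\dim V_x\le4\alpha$.*

*Proof.* Suppose that $e_1(x),\dots,e_m(x)$ are measurable and orthonormal on a set of positive measure, and zero elsewhere. Let $x_0$ be a density point of this set at which (15) holds, and which is a Lebesgue point of each map $x\mapsto C(\cdot,x)e_i(x)$.

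Take $F=\log((x-x_0)^2+\eta^2)$. The vectors $v_i=\eta^{-1/2}1_{|x-x_0|<\eta}\,e_i$ are orthogonal, and their norms tend to $\sqrt2$ as $\eta\to0$. For fixed $\delta>0$, the formula for $\theta_F$ gives
$$\eta^{1/2}(Tv_i)(y)\to\Big(\int_{-1}^1\frac{dt}{\sqrt{1+t^2}}\Big)\operatorname{sgn}(y-x_0)\,C(y,x_0)e_i(x_0)\quad\text{in }L^2(|y-x_0|>\delta).$$
By (15), these limits are linearly independent when $\delta$ is small. So $T$ has $m$ singular values of size at least $\mathrm{const}\cdot\eta^{-1/2}$. The right side of (13) is then at least $\frac m2\log(1/\eta)-O(1)$.

For the left side we use the two-level formula in the form given in [1]:
$$w_2\big(\log(z-x),\log(z'-x)\big)=-\log\big(1-G(z)G(z')\big),\qquad G(z)=\tfrac12\big(z-\sqrt{z^2-4}\big).$$
It gives $\alpha w_2(F,F)=2\alpha\log(1/\eta)+O(1)$. Hence $m\le4\alpha$. ∎

### 5.4 Short-distance behavior

Let $\mathcal R_x$ be the smallest real vector space that contains $R_U(x)$ for almost every $U$ of each size. It is finite-dimensional by Lemma 1. By (15), it contains the positive definite matrix $\int(x-u)^2R_{\{u\}}(x)\,du$.

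Countably many independent random sets $U$ span $\mathcal R_x$ almost surely. By the theorems of Fubini and Lusin, we can therefore fix $U_1,\dots,U_r$ and a compact set $\Omega\subset(-2,2)\setminus\bigcup U_i$ of positive measure with the following properties.

* On $\Omega$ the spaces $V_x$ are identified with one space $\mathbb C^m$, and $K(\cdot,u)$ is continuous for each $u\in\bigcup U_i$.
* For $x\in\Omega$, the $R_{U_i}(x)$ form a basis of $\mathcal R_x$, and this space contains a positive definite matrix.
* For almost every $(x,y,u)\in\Omega^3$, the matrices $R_{U_i\cup\{y\}}(x)$ and $R_{U_i\cup\{y,u\}}(x)$ are traceless elements of $\mathcal R_x$.

Call a triple in $\Omega$ *admissible* if the last property and (14) hold for all its orderings.

By Egorov's theorem there is a set $\Omega'\subset\Omega$ of positive measure on which $|\Omega\cap(x-t,x+t)|/2t\to1$ uniformly as $t\to0$. Fix a density point $x_0\in\Omega'$ of $\Omega'$.

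**Lemma 2.** *Let admissible triples $(x,y,u)$ tend to $(x_0,x_0,x_0)$, with mutual distances comparable to $\ell\to0$. Suppose that $\ell K(x,y)\to a_{xy}$, and likewise for the other ordered pairs. Then $a_{yx}=a_{xy}^*=-a_{xy}$, and*
$$\operatorname{Tr}(a_{xy}a_{yu}+a_{yu}a_{ux}+a_{ux}a_{xy})=0.\tag{17}$$

*Proof.* Write $\mathcal R=\mathcal R_{x_0}$ and $\Lambda_aR=aR+Ra^*$. Let $\mathfrak g$ be the real space of matrices $a$ for which $\Lambda_a$ maps $\mathcal R$ into the traceless elements of $\mathcal R$.

The group generated by the $e^a$, $a\in\mathfrak g$, acts on $\mathcal R$ by $R\mapsto gRg^*$ and preserves the trace there. Since $\mathcal R$ contains a positive definite matrix, this group is bounded. Averaging over its compact closure gives $R_0>0$ with
$$aR_0+R_0a^*=0\qquad(a\in\mathfrak g).\tag{18}$$

Let $R=R_{U_i}(x_0)$. In $R_{U_i\cup\{y\}}(x)$, only the orderings with $y$ first or last are unbounded. Hence $\ell R_{U_i\cup\{y\}}(x)\to\Lambda_{a_{xy}}R$. The space $\mathcal R_x$ depends continuously on $x\in\Omega$, so $a_{xy}\in\mathfrak g$. In the same way $a_{xy}^*=a_{yx}\in\mathfrak g$.

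A Hermitian solution of (18) is zero. So $a_{xy}$ is anti-Hermitian, and (18) says that it commutes with $R_0$. The same holds for the other pairs.

Next put $b=a_{xy}a_{yu}+a_{xu}a_{uy}-a_{xy}a_{xu}$. Collecting the orderings with two unbounded factors gives
$$\ell^2R_{U_i\cup\{y,u\}}(x)\to\Lambda_bR+\Lambda_{a_{xy}}\Lambda_{a_{xu}}R.$$
Thus $b\in\mathfrak g$. Since $b$ commutes with $R_0$, equation (18) gives $b+b^*=0$. Taking the trace gives (17). ∎

We abstract this relation as follows. A *solution* on a subset of $\mathbb R$ is a family of unit vectors $n_{xy}=n_{yx}\in\mathbb R^d$, indexed by pairs of distinct points, such that $k_{xy}=n_{xy}/(x-y)$ satisfies
$$\langle k_{xy},k_{yu}-k_{xu}\rangle=\langle k_{xu},k_{yu}\rangle.\tag{19}$$
For constant $n$ this is the three-body identity familiar from the Calogero–Sutherland model [14]. No measurability is assumed.

A function $n'$ on pairs of distinct real numbers is a *blow-up* of $n$ if the following holds. For every finite $A\subset\mathbb R$ and every $\varepsilon>0$, there are an increasing affine map $\phi$ and points $p_a$, $a\in A$, with
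$$|\phi(p_a)-a|<\varepsilon,\qquad |n_{p_ap_b}-n'_{ab}|<\varepsilon.$$
A blow-up of a solution is a solution. Blow-ups of blow-ups, and pointwise limits of blow-ups, are again blow-ups. By compactness, blow-ups can be formed from any set that is dense in an interval.

We prove the next two lemmas in section 6.

**Lemma 3.** *Every solution on $\mathbb R$ has a constant blow-up.*

**Lemma 4.** *Let $A$ be dense in $\mathbb R$ and let $u,u'\notin A$ be distinct. A solution on $A\cup\{u,u'\}$ that equals $\nu$ on all pairs in $A$ satisfies $n_{uu'}=\nu$.*

Let $\mathcal D$ be a countably infinite set of independent uniform points of $\Omega'$. Almost surely, every triple in $\mathcal D$ is admissible, and so is almost every triple with one or two points in $\mathcal D$ and the others in $\Omega$.

Put $\gamma^2=\alpha\sigma(x_0,x_0)=\alpha/2\pi^2$. Since $x_0$ is a density point of $\Omega'$, the function $C/\gamma$ has a blow-up formed with points of $\mathcal D$ arbitrarily close to $x_0$. By (14) and Lemma 2, this blow-up is a solution with values in the anti-Hermitian matrices, for the inner product $\operatorname{Re}\operatorname{Tr}ab^*$.

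Lemma 3 now gives a unit vector $\nu$, centers $x_j\in\Omega'$ tending to $x_0$, scales $\ell_j\to0$, and points $p_j(a)\in\mathcal D$ for $a\in\mathbb Q$, such that
$$\frac{p_j(a)-x_j}{\ell_j}\to a,\qquad C(p_j(a),p_j(b))\to\gamma\nu\quad(a\neq b).$$
Write $\gamma\nu=S/2\pi i$. Then $S$ is Hermitian and $\operatorname{Tr}S^2=2\alpha$. We claim that
$$C(x_j+\ell_ju,\;x_j+\ell_ju')\to\frac{S}{2\pi i}\quad\text{locally in measure in }(u,u').\tag{20}$$

The points outside $\Omega$ are negligible here, by the choice of $\Omega'$. If (20) failed, we could choose pairs in $\Omega$, admissible together with the points of $\mathcal D$, whose rescaled positions converge to distinct $u,u'$ and at which $C$ has a limit other than $\gamma\nu$. Passing to a diagonal subsequence and using Lemma 2, we would obtain a solution that contradicts Lemma 4 with $A=\mathbb Q\setminus\{u,u'\}$.

### 5.5 Integrality

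Let $\theta$ be continuous with $|\theta(u,u')|\le\mathrm{const}\cdot(1+|u|)^{-1}(1+|u'|)^{-1}$, and put
$$\theta_j(x,y)=\ell_j^{-1}\,\theta\Big(\frac{x-x_j}{\ell_j},\frac{y-x_j}{\ell_j}\Big).$$
After rescaling, $\theta_j\cdot C$ converges in Hilbert–Schmidt norm to the operator with kernel $S\theta(u,u')/2\pi i$. On bounded sets this follows from (14) and (20). The tails are uniformly small by (14) and the explicit form of $\sigma$. We use this convergence twice.

First take the unimodular function $\varphi(x)=(u-i)/(u+i)$, where $u=(x-x_j)/\ell_j$. The operators $\varphi(X)P\varphi(X)^*-P$ are differences of two projections of equal finite rank. They have norm at most one, and their cubes have trace zero (cf. [13]). The corresponding kernel is
$$\frac{\theta(u,u')}{2\pi i}=\frac1{\pi(u+i)(u'-i)},$$
which is a projection of rank one. Letting $N\to\infty$ and then $j\to\infty$ gives
$$\|S\|\le1,\qquad\operatorname{Tr}S^3=0.\tag{21}$$

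Second take $f(x)=\psi(u)$, where $\psi(u)=1/(1+u^2)$. Here
$$\theta=\psi[u,u']=-\frac{u+u'}{(1+u^2)(1+u'^2)}.$$
The operator with kernel $\theta/2\pi$ has nonzero eigenvalues $\pm\frac14$. Since $\kappa_4(f)\to0$, equation (6) becomes, in the same double limit,
$$\frac3{128}\operatorname{Tr}S^4=\frac{\alpha}{4\pi^2}\iint\big(\psi(u)-\psi(u')\big)^2\psi[u,u']^2\,du\,du'=\frac{3\alpha}{64}.$$
The double integral equals $3\pi^2/16$, as follows from $u^2\psi^2=\psi-\psi^2$ and $\int\psi^l=\pi,\frac\pi2,\frac{3\pi}8,\frac{5\pi}{16}$ for $l=1,2,3,4$.

Thus $\operatorname{Tr}S^4=2\alpha=\operatorname{Tr}S^2$. By (21), every eigenvalue of $S$ is $0$ or $\pm1$, and the two signs occur equally often. Their common multiplicity is $\alpha$. This proves Theorem 3, given Lemmas 3 and 4. ∎

## 6. Solutions of the three-body relation

### 6.1 Proof of Lemma 3

By induction on $d$, it is enough to find a blow-up that is constant or takes its values in a proper linear subspace. We use elementary facts about real algebraic sets [15]. A set is *meagre* if it is a countable union of nowhere dense sets.

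We shall need the following *selection principle*. Let $E\subset\mathbb R$ be non-meagre. Suppose that, for each $u\in E$ outside a meagre set, a symmetric property of $(x,u)$ holds for all $x\in E$ outside a meagre set. Then some sequence that is dense in an interval has this property for all its pairs. Indeed, $E$ is non-meagre in every subinterval of some interval, so the points can be chosen one at a time.

For a finite set $U$, put $\Phi_U(x)=(x,(k_{xv})_{v\in U})$. Call $(E,U)$ *irreducible* if $E\subset\mathbb R\setminus U$ is non-meagre and $\Phi_U(E')$ has the same Zariski closure $Y$ for every non-meagre $E'\subset E$. By the descending chain condition, for each $U$ every non-meagre set contains such an $E$. The set $Y$ is irreducible, and its proper subvarieties have meagre preimages in $E$. We identify $E$ with its image in $Y$, and write $x(p)$ and $p_v$ for the coordinates of $p\in Y$.

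For $p,q\in Y$, define
$$L(p,q)=\operatorname{span}\{q_v-p_v:v\in U\}\subset\mathbb R^d.$$
Let $r$ be the largest dimension of these spaces. It is attained outside a proper subvariety of $Y\times Y$. Among all irreducible pairs $(E,U)$, choose one for which $r$ is largest.

**Case $r=d$.** The equations (19) with third point in $U$ determine $k_{xy}$ by Cramer's rule. So $n$ agrees on $E\times E$ with a rational function $\hat n$ on $Y\times Y$, away from the zeros of a minor $\delta\not\equiv0$. The sets $E^2$ and $E^3$ are Zariski dense in $Y^2$ and $Y^3$. Hence $\hat n$ is symmetric, has unit length and satisfies (19) identically.

Choose a nonsingular point of $Y$ at which $dx\ne0$, and a convex analytic chart around it with $x$ as first coordinate. Restrict $\hat n$ to an analytic curve in this chart, parametrized by $x$, on whose pairs $\delta\not\equiv0$. The restriction is a bounded quotient of analytic functions of $(x,y)$. After cancelling the largest power of $x-y$ dividing the denominator, it is analytic near some point of the diagonal.

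Near that point put $\nu(x)=\hat n_{xx}$. Letting $y\to x$ in (19) gives
$$\big\langle\nu(x),\ \hat n_{xu}+(u-x)\,\partial_x\hat n_{xu}\big\rangle=1.\tag{22}$$
With $h=u-x$, symmetry gives $\hat n_{xu}=\nu+h\nu'/2+O(h^2)$ and $\partial_x\hat n_{xu}=\nu'/2+O(h)$. Since $\hat n$ has unit length,
$$\langle\nu,\hat n_{xu}\rangle=1-\tfrac18h^2|\nu'|^2+O(h^3),\qquad \langle\nu,\partial_x\hat n_{xu}\rangle=-\tfrac14h|\nu'|^2+O(h^2).$$
So (22) forces $\nu'=0$. Integrating (22) then gives $\langle\nu,\hat n_{xu}\rangle=1+c(u)(x-u)$. This is at most one on both sides of $x=u$, so $c=0$. By analytic continuation, $\hat n$ is constant on the pairs of the curve.

Now fix $p,q$ in the chart with $\delta(p,q)\ne0$ and $x(p)\ne x(q)$. Apply the last conclusion to parabolas through $p$ and $q$ close to the straight segment. Their tangents at $q$ span the tangent space, so $\partial_q\hat n=0$. By symmetry $\partial_p\hat n=0$. Nonempty open subsets of the chart are Zariski dense, so $\hat n$ is constant. The selection principle, applied to the property $\delta\ne0$, gives a constant blow-up.

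**Case $r<d$.** Take $u\in E$ such that $\dim L(p,u)=r$ for generic $p$. This excludes only a meagre set of $u$. Let $E_1\subset E$ be any set for which $(E_1,U\cup\{u\})$ is irreducible, and put $f(p)=k_{pu}$ on $E_1$. By the maximality of $r$,
$$f(p)-f(q)\in L(p,q)\qquad\text{for }p,q\in E_1\text{ with }\dim L(p,q)=r.\tag{23}$$
In addition, the equations (19) for the triples $(p,u,v)$, $v\in U$, prescribe the orthogonal projection of $f(p)$ onto $L(p,u)$.

We claim that these equations make $f$ rational. Fix $p\in E_1$ with $\dim L(p,u)=r$. Suppose that a vector $e$ lies in all the $r$-dimensional spaces $L(p,q)$, $q\in E_1$. The condition $\dim(L(p,q)+\mathbb Re)\le r$ is Zariski closed in $q$, and $E_1$ is Zariski dense in $Y$. So the condition holds at $q=u$, that is, $e\in L(p,u)$.

Finitely many $q$ give the same intersection. With these $q$, equation (23) and the prescribed projection form a linear system for $f(p)$ with a unique solution. Its coefficients are rational in $p$, and uniqueness persists for generic $p$. Hence $f$ agrees on $E_1$, outside a proper subvariety, with a rational function $\hat f$ on $Y$.

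By Zariski density, $\hat f$ satisfies (23) and $|\hat f(q)|=1/|x(q)-u|$ throughout $Y$, wherever it is defined. In particular,
$$\operatorname{dist}\big(n_{pu},L(p,q)\big)\le\frac{|x(p)-u|}{|x(q)-u|}\tag{24}$$
for $p\in E_1$ and $q\in E$ outside meagre sets, whenever $\dim L(p,q)=r$. The gain over (23) is that $q$ need not belong to $E_1$.

Outside a meagre subset of $E$, every Euclidean neighborhood in $Y$ of a point of $E$ meets $E$ in a non-meagre set. Choose two distinct such points $p_0,q_0$ with $\dim L(p_0,q_0)=r$, and put $L_0=L(p_0,q_0)$. Given $\varepsilon>0$, choose neighborhoods $O\ni p_0$ and $O'\ni q_0$ so small that, for $p,u\in O$ and $q\in O'$:

* the orthogonal projections onto $L(p,q)$ and $L_0$ differ by at most $\varepsilon$ in norm;
* the right side of (24) is at most $\varepsilon$.

For each $u\in E\cap O$ outside a meagre set, we then have $\operatorname{dist}(n_{pu},L_0)\le2\varepsilon$ for all $p\in E\cap O$ outside a meagre set. Otherwise we could choose $E_1$ among the exceptional $p$ and contradict (24).

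The selection principle gives a blow-up with values within $2\varepsilon$ of $L_0$. A pointwise cluster point as $\varepsilon\to0$ is a blow-up with values in the proper subspace $L_0$. ∎

### 6.2 Proof of Lemma 4

For $x\in A$, put $f(x)=k_{xu}$ and $g(x)=\langle\nu,f(x)\rangle$. Equation (19) reads
$$\frac{g(y)-g(x)}{x-y}=\langle f(x),f(y)\rangle.$$
So $g$ extends to a locally Lipschitz function on $\mathbb R\setminus\{u\}$.

Let $t$ be a point of differentiability. Choose distinct $t_i\in A\setminus\{t\}$ tending to $t$ such that $f(t_i)$ converges. Put $x=t_i$ and $y=t_l$, and let first $l\to\infty$ and then $i\to\infty$. This gives $g'(t)=-1/(t-u)^2$.

Since $|g(t)|\le1/|t-u|$ tends to zero at $\pm\infty$, we obtain $g(t)=1/(t-u)$. Hence $n_{xu}=\nu$ for all $x\in A$, and likewise $n_{xu'}=\nu$. Equation (19) for the triple $(u,u',x)$ now gives $\langle n_{uu'},\nu\rangle=1$. ∎

## 7. Concluding remarks

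Let $k_*(\beta)$ be the supremum of those $k$ for which some sequence of determinantal ensembles reproduces levels $1,\dots,k$. If $k_*(\beta)=\infty$, a diagonal sequence reproduces every level, and Theorem 3 applies. We have therefore shown that
$$k_*(\beta)=3\quad\text{for }\beta>2,\qquad k_*(\beta)=\infty\quad\text{for }2/\beta\in\{1,2,\dots\},\qquad 3\le k_*(\beta)<\infty\quad\text{otherwise}.$$

The three correlators calculated in [1], at the orders given in (1), thus distinguish neither the GOE nor the GSE from a superposition of unitary ensembles. For the GSE the next correlator makes this distinction. For the GOE no leading-order connected correlator does.

We have not determined $k_*(\beta)$ for non-integer $2/\beta>1$, and the proof of Theorem 3 gives no explicit bound on it. The lower bounds use that $P$ is a non-random orthogonal projection. They make no claim about non-Hermitian kernels or about mixtures of determinantal ensembles.
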